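# A trace proof of the chiseling theorems for low-rank Grassmann decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given that Vannieuwenhoven's chiseling algorithm, run in exact arithmetic with generic choices, decomposes a generic real or complex skew-symmetric tensor of order $d\ge3$, dimension $m$, and Grassmann rank $r\le m/d$. The underlying kernel structure theorem is obtained by projecting onto one summand and taking a trace. This replaces Terracini's lemma and the nondefectivity of secant varieties of Grassmannians. The reduction to a concise space and the grouping of the eigenvectors then follow from the kernel structure. The proof covers every sum of $r$ wedge products whose $dr$ factors are linearly independent.

## 1 Introduction

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. The *wedge product* of vectors $v_1,\dots,v_d\in\mathbb F^m$ is

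$$v_1\wedge\dots\wedge v_d=\frac1{d!}\sum_{\sigma\in\mathfrak S_d}\operatorname{sign}(\sigma)\,v_{\sigma(1)}\otimes\dots\otimes v_{\sigma(d)}.$$

These *elementary* tensors span the space $\wedge^d\mathbb F^m$ of skew-symmetric tensors. A *Grassmann decomposition* of length $r$ is an expression

$$\mathcal T=\mathcal T_1+\dots+\mathcal T_r,\qquad \mathcal T_i=v_i^1\wedge\dots\wedge v_i^d, \tag{1.1}$$

and the least possible length is the *Gr-rank* of $\mathcal T$. We call (1.1) *direct* if its $dr$ factors $v_i^k$ are linearly independent.

Building on the chiseling framework of Brooksbank, Kassabov, and Wilson [3], Vannieuwenhoven [9] recovers the summands from the kernel of a linear map attached to the tensor. His analysis consists of two theorems about generic tensors of order $d\ge3$ and Gr-rank $r$. The *kernel structure theorem* [9, Theorem 4.7] describes the kernel when $m=dr$. The *correctness theorem* [9, Theorem 4.10] shows that the resulting algorithm finds a decomposition when $m\ge dr$. This article gives a simpler proof of both.

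### Related results

The proof of the kernel structure theorem in [9] exhibits a subspace of the kernel and then compares dimensions. Terracini's lemma identifies the image of the linear map with a tangent space to a secant variety of the Grassmannian. Its dimension is taken from Catalisano, Geramita, and Gimigliano [4, Theorem 2.1], who use apolarity in the exterior algebra and a count of monomials. A related monomial lemma appears in [1, Section 3]. The correctness theorem additionally relies on lemmas about flattenings, multilinear rank, compression, diagonalizability, and block diagonalizability.

In multisymplectic geometry, direct decompositions occur as forms of *product type*. Ryvkin and Wurzbacher [7, Section 4.4] show that their summands are unique for $d\ge3$ by examining which contractions are elementary. From this one can also reach the kernel, by determining the stabilizer group and passing to its Lie algebra. See [5, Example 4.2] for a recent treatment of such forms through their stabilizers. More general uniqueness theorems for direct sums are found in [2, 6]. For $d=3$, Taveira Blomenhofer and Lovitz [8] obtain uniqueness and another algorithm under a weaker, Kruskal-type condition.

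### Contributions

The contribution is the argument; neither the description of the kernel nor the uniqueness of the summands is claimed as new. The proof in [9] is shortened in three places.

1. *The kernel.* One trace identity, (3.2) below, yields all equations of the kernel. No tangent spaces, dimension counts, or enumeration of monomials are needed.
2. *The compression.* Every element of the kernel is traceless, so the kernel contains no nonzero projection. This observation replaces the lemmas on flattenings, multilinear rank, and compression.
3. *The grouping of eigenvectors.* The kernel is described without reference to a basis, so its pattern of zeros can be read off in the eigenbasis. This replaces the lemma on block diagonalizability.

The easy inclusion in the kernel structure theorem and the discriminant argument for distinct eigenvalues are retained from [9], and are proved again here. None of the cited results is used in the proofs.

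### Outline

Section 2 fixes the notation. Section 3 proves the two theorems, and Section 4 closes with a remark on the hypothesis $d\ge3$.

## 2 Preliminaries

### 2.1 Multilinear algebra concepts

The wedge product is multilinear, and it vanishes exactly when its factors are linearly dependent. If $\dim\mathrm U=d$, then $\wedge^d\mathrm U$ is a line.

For $\mathcal A\in\wedge^d\mathrm V$ and $X\in\operatorname{End}(\mathrm V)$, let $X\cdot_k\mathcal A$ denote the result of applying $X$ in the $k$th tensor factor. Put

$$\delta_{\mathcal A}(X)=\sum_{k=1}^d X\cdot_k\mathcal A,\qquad \kappa_{\mathcal A}=\ker\delta_{\mathcal A}\subset\operatorname{End}(\mathrm V).$$

Every linear map $L$ satisfies $L^{\otimes d}(v_1\wedge\dots\wedge v_d)=Lv_1\wedge\dots\wedge Lv_d$. Taking $L=\mathrm{Id}+tX$ and comparing the coefficients of $t$ gives

$$\delta_{v_1\wedge\dots\wedge v_d}(X)=\sum_{k=1}^d v_1\wedge\dots\wedge Xv_k\wedge\dots\wedge v_d. \tag{2.1}$$

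If $v_1,\dots,v_d$ is a basis of $\mathrm U$ and $Y\in\operatorname{End}(\mathrm U)$, then

$$\sum_{k=1}^d v_1\wedge\dots\wedge Yv_k\wedge\dots\wedge v_d=\operatorname{tr}(Y)\,v_1\wedge\dots\wedge v_d, \tag{2.2}$$

because only the $v_k$-component of $Yv_k$ contributes to the $k$th term.

The *flattening* $\mathcal T_{(1)}$ of $\mathcal T\in\wedge^d\mathbb F^m$ is the $m\times m^{d-1}$ matrix of its entries, with the first index as row index. If $\mathcal T\in\wedge^d\mathrm V$ for a subspace $\mathrm V$, then the columns of $\mathcal T_{(1)}$ lie in $\mathrm V$. The operation $X\cdot_1\mathcal T$ applies $X$ to each of them.

### 2.2 Genericity

A property holds for a *generic* element of an irreducible variety, such as a vector space, if it holds outside the zero set of a polynomial that does not vanish identically on that variety. For tensors of Gr-rank $r$, the variety in question is the Zariski closure of the set of all sums (1.1).

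## 3 The chiseling theorems

The kernel is treated first, since the other steps will be deduced from it.

### 3.1 The key ingredient

**Theorem 3.1 (Kernel structure).** *Let $d\ge3$, and let $\mathcal A=\mathcal A_1+\dots+\mathcal A_r$ with $\mathcal A_i=v_i^1\wedge\dots\wedge v_i^d$, where the $dr$ factors form a basis of $\mathrm V$. Put $\mathrm V_i=\operatorname{span}(v_i^1,\dots,v_i^d)$. Then*

$$\kappa_{\mathcal A}=\{X\in\operatorname{End}(\mathrm V)\mid X\mathrm V_i\subset\mathrm V_i\text{ and }\operatorname{tr}(X|_{\mathrm V_i})=0\text{ for all }i\}.$$

*Proof.* By (2.1),

$$\delta_{\mathcal A}(X)=\sum_{j=1}^r\sum_{k=1}^d v_j^1\wedge\dots\wedge Xv_j^k\wedge\dots\wedge v_j^d. \tag{3.1}$$

If $X$ preserves every $\mathrm V_j$ and is traceless on it, then each inner sum vanishes by (2.2).

Conversely, let $\delta_{\mathcal A}(X)=0$ and fix $i$. Let $\Pi_i$ be the projection onto $\mathrm V_i$ along the other $\mathrm V_j$. Choose any $w\in\mathrm V_i$ and any linear form $f$ that vanishes on $\mathrm V_i$, and tilt the projection to

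$$Lv=\Pi_iv+f(v)\,w.$$

This is still a projection onto $\mathrm V_i$, and it maps every other $\mathrm V_j$ into $\mathbb Fw$.

Apply $L^{\otimes d}$ to (3.1). Each term with $j\ne i$ vanishes, because $d-1\ge2$ of its factors become multiples of $w$. By (2.2), the terms with $j=i$ add up to $\operatorname{tr}(LX|_{\mathrm V_i})\,\mathcal A_i$. Since $\mathcal A_i\neq0$,

$$0=\operatorname{tr}(LX|_{\mathrm V_i})=\operatorname{tr}(\Pi_iX|_{\mathrm V_i})+f(Xw). \tag{3.2}$$

The choice $w=0$ gives $\operatorname{tr}(\Pi_iX|_{\mathrm V_i})=0$. Hence $f(Xw)=0$ for all admissible $f$ and $w$, which means that $X\mathrm V_i\subset\mathrm V_i$. Finally, $X|_{\mathrm V_i}=\Pi_iX|_{\mathrm V_i}$ is traceless. ∎

If $\mathrm V=\mathbb F^{dr}$ and $B=[\,v_1^1\cdots v_1^d\ \cdots\ v_r^1\cdots v_r^d\,]$ is the factor matrix, the theorem takes the form stated in [9]:

$$\kappa_{\mathcal A}=\{B\operatorname{diag}(A_1,\dots,A_r)B^{-1}\mid A_i\in\mathbb F^{d\times d},\ \operatorname{tr}(A_i)=0\}.$$

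In particular, $\dim\kappa_{\mathcal A}=r(d^2-1)$. The next result shows that the hypothesis holds generically.

### 3.2 Reduction to concise spaces

**Corollary 3.2 (Conciseness and genericity).** *Let $d\ge3$ and $dr\le m$.*

1. *If (1.1) is direct, then the column span of $\mathcal T_{(1)}$ is the span of the factors. Moreover, $\mathcal T$ has Gr-rank $r$, and all its decompositions of length $r$ are direct.*
2. *For a generic tensor of Gr-rank $r$ in $\wedge^d\mathbb F^m$, all decompositions of length $r$ are direct.*

*Proof.* Let (1.1) be direct, let $\mathrm V$ be the span of its factors, and let $\mathrm C\subset\mathrm V$ be the column span of $\mathcal T_{(1)}$. Take a projection $Q\in\operatorname{End}(\mathrm V)$ with kernel $\mathrm C$. Then $Q\cdot_1\mathcal T=0$, and by skew-symmetry $Q\cdot_k\mathcal T=0$ for every $k$. Thus $Q\in\kappa_{\mathcal T}$, and Theorem 3.1 gives

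$$\operatorname{rank}(Q)=\operatorname{tr}(Q)=0.$$

Therefore $\mathrm C=\mathrm V$.

Whenever $\operatorname{rank}\mathcal T_{(1)}\ge dr$, the factors of any decomposition of $\mathcal T$ span at least $dr$ dimensions. Its length is then at least $r$, and it is direct if its length is $r$. This completes part 1.

For part 2, a direct decomposition of length $r$ exists because $dr\le m$. By part 1, some $dr\times dr$ minor of the flattening is nonzero at its sum. The preceding paragraph applies to every tensor outside the zero set of this minor. ∎

### 3.3 The high-level algorithm

The following restates [9, Algorithm 4.1] with the same step labels. The input is $\mathcal T\in\wedge^d\mathbb F^m$, and all arithmetic is exact.

**Algorithm 1 (Vannieuwenhoven).**

- **S0.** Let the columns of $U\in\mathbb F^{m\times n}$ be an orthonormal basis of the column span of $\mathcal T_{(1)}$. Set $\mathcal A=(U^{\mathsf H})^{\otimes d}\mathcal T$ and $r=n/d$.
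- **S1–S2.** Form the matrix of $\delta_{\mathcal A}$ and find $\kappa_{\mathcal A}$.
- **S3.** Pick a generic $K\in\kappa_{\mathcal A}$ and diagonalize it over $\mathbb C$ as $K=Z\Lambda Z^{-1}$.
- **S4.** Pick a generic $K'\in\kappa_{\mathcal A}$. Find a permutation matrix $P$ for which $P^{\mathsf T}Z^{-1}K'ZP$ is block diagonal with $d\times d$ blocks.
- **S5.** Split $ZP=[\,Z_1\ \cdots\ Z_r\,]$, where $Z_i=[\,z_i^1\ \cdots\ z_i^d\,]$.
- **S6.** Find scalars $x_i$ with $\mathcal A=\sum_i x_i\,z_i^1\wedge\dots\wedge z_i^d$.
- **S7.** Return the tensors $x_i\,(Uz_i^1)\wedge\dots\wedge(Uz_i^d)$.

To store the output as a factor matrix, one absorbs $x_i$ into a single column of $UZ_i$. The numerical refinement that [9] includes in S5 is covered by Remark 3.4.

The two generic choices will be required to satisfy the following conditions.

- **(G1)** $K$ has $n$ distinct complex eigenvalues.
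- **(G2)** $Z^{-1}K'Z$ is nonzero in every position in which some matrix of $Z^{-1}\kappa_{\mathcal A}Z$ is nonzero.

**Theorem 3.3 (Correctness).** *Let $d\ge3$, and let $\mathcal T\in\wedge^d\mathbb F^m$ have a direct decomposition (1.1), as a generic tensor of Gr-rank $r\le m/d$ does. Then (G1) holds for generic $K\in\kappa_{\mathcal A}$ and, given $Z$, (G2) holds for generic $K'\in\kappa_{\mathcal A}$. Under these two conditions, Algorithm 1 returns $\{\mathcal T_1,\dots,\mathcal T_r\}$. This is the only Grassmann decomposition of $\mathcal T$ of length at most $r$.*

*Proof.* Suppose first that $\mathbb F=\mathbb C$.

*Steps S0–S2.* By Corollary 3.2, $n=dr$ and $U^{\mathsf H}$ maps the span of the factors isomorphically onto $\mathbb F^n$, with inverse $U$. So the tensors $\mathcal A_i=(U^{\mathsf H})^{\otimes d}\mathcal T_i$ satisfy the hypothesis of Theorem 3.1, and $U^{\otimes d}\mathcal A_i=\mathcal T_i$. Let $\mathrm V_i\subset\mathbb F^n$ and $\Pi_i$ be the corresponding subspaces and projections.

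*Step S3.* Condition (G1) says that the discriminant of the characteristic polynomial of $K$ is nonzero. It is generic because, by Theorem 3.1, $\kappa_{\mathcal A}$ contains an operator whose eigenvalues on $\mathrm V_i$ are $d^{\,i}\cdot\bigl(1,2,\dots,d-1,-\binom d2\bigr)$, and these $n$ numbers are distinct.

Under (G1), each invariant subspace $\mathrm V_i$ is spanned by $d$ of the $n$ eigenlines of $K$. The columns of $Z$ therefore fall into $r$ groups, which are bases of $\mathrm V_1,\dots,\mathrm V_r$.

*Steps S4–S5.* Condition (G2) is generic, since it asks that finitely many nonzero linear forms not vanish at $K'$. Now read Theorem 3.1 in the basis $Z$. It says that the entries linking different groups are zero, while the entries within a group form an arbitrary traceless $d\times d$ matrix. No entry vanishes on all such matrices.

Under (G2), then, entry $(a,b)$ of $Z^{-1}K'Z$ is nonzero exactly when columns $a$ and $b$ of $Z$ belong to the same group. Hence $P$ exists, and for any valid $P$ the blocks are the groups. After renumbering the summands, $Z_i$ is a basis of $\mathrm V_i$.

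*Steps S6–S7.* Both $z_i^1\wedge\dots\wedge z_i^d$ and $\mathcal A_i$ span the line $\wedge^d\mathrm V_i$, so the system in S6 has a solution. Applying $\Pi_i^{\otimes d}$ to it shows that any solution satisfies $x_i\,z_i^1\wedge\dots\wedge z_i^d=\mathcal A_i$. Thus S7 returns the tensors $U^{\otimes d}\mathcal A_i=\mathcal T_i$.

*Real tensors.* A real direct decomposition is also direct over $\mathbb C$, and the complex kernel is the complexification of the real one. A nonzero polynomial on the former does not vanish identically on the latter. So (G1) and (G2) hold for generic real $K$ and $K'$, and the argument above returns the real tensors $\mathcal T_i$.

*Uniqueness.* By Corollary 3.2, any decomposition of length at most $r$ is direct of length $r$. Neither the algorithm nor the conditions (G1) and (G2) refer to a decomposition. A single run therefore returns the summands of every such decomposition, so they all coincide. ∎

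**Remark 3.4 (Variants).** From S4 onward, the proof uses only that the columns of $Z$ consist of bases of the $\mathrm V_i$. Two implementation choices in [9, Section 5] preserve this property.

First, for real input, one may choose real eigenvectors for the real eigenvalues and replace each conjugate pair $z,\bar z$ by its real and imaginary parts. Both $z$ and $\bar z$ lie in the complexification of the same $\mathrm V_i$, so this produces real bases and hence real factors.

Second, the refinement in S5 replaces $Z_i$ by the $d$ dominant left singular vectors of $[\,K_1Z_i\ \cdots\ K_qZ_i\,]$, where $K_1,\dots,K_q$ is a basis of $\kappa_{\mathcal A}$. By Theorem 3.1, this matrix has column span $\mathrm V_i$, so only the basis of $\mathrm V_i$ changes.

## 4 Conclusions

For $d\ge3$, the two theorems of [9] follow from the trace formula (2.2) and elementary linear algebra. The only genericity required of the tensor is the linear independence of its $dr$ factors.

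The hypothesis $d\ge3$ is needed at a single point: a wedge product must keep two proportional factors after one factor has been altered by $X$. It cannot be dropped. For $\mathcal A=e_1\wedge e_2+e_3\wedge e_4$, the operator with $e_1\mapsto e_3$, $e_4\mapsto-e_2$, and $e_2,e_3\mapsto0$ lies in $\kappa_{\mathcal A}$ but does not preserve $\operatorname{span}(e_1,e_2)$.
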